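# A NEARLY OPTIMAL APPROXIMATION SCHEME FOR SUM OF LINEAR RATIOS PROBLEMS UNDER UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize the worst case of a sum of $p\ge2$ linear ratios. The decision and the uncertain parameter range over polytopes of arbitrary dimension, and all numerators and denominators are positive and bi-affine. One parameter may affect every ratio. For each fixed $p$ we give a polynomial time approximation scheme, which reaches relative error $\varepsilon$ in time $L^{O(\varepsilon^{-(p-1)})}$ on inputs of length $L$. If the denominators lie in $[1,2^\Lambda]$ with $1\le\Lambda\le1/\varepsilon$, the time is $2^{(C\Lambda/\varepsilon)^{(p-1)/2}}L^{O(1)}$ for an absolute constant $C$. Under the Exponential Time Hypothesis, both exponents have the optimal order for every fixed $p$, and a doubly exponential dependence on $p$ is unavoidable. Convexity of the uncertainty set is essential: for a finite list of scenarios, every approximation factor below $p$ is NP-hard.

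**Key words:** *sum of linear ratios, robust optimization, global optimization, approximation scheme, computational complexity*

**Mathematics Subject Classification:** *90C32, 90C17, 90C26, 68Q17*

## 1 Introduction

We study the robust sum of linear ratios problem

$$
(\mathrm{RP}):\quad v(\mathrm{RP})=\min_{x\in\Omega}\Phi(x),\qquad \Phi(x)=\max_{u\in U}\ \sum_{i=1}^p\frac{f_i(x,u)}{g_i(x,u)} .
$$

Here $p\ge2$, and $\Omega$ and $U$ are nonempty polytopes given by rational linear inequalities. The functions $f_i,g_i$ have rational coefficients and are *bi-affine*: affine in $x$ for fixed $u$, and affine in $u$ for fixed $x$. We assume that they are positive on $\Omega\times U$. After scaling each pair $(f_i,g_i)$, we may suppose that an integer $\Lambda\ge1$ is given with

$$
1\le g_i(x,u)\le 2^\Lambda\qquad\text{on }\Omega\times U,\quad i=1,\dots,p. \tag{1.1}
$$

A bi-affine function attains its extreme values at pairs of vertices. Hence such a scaling, with $\Lambda$ polynomial in the length of the data, can always be computed. We write $L$ for the input length, with $\Lambda$ counted in unary. A point $x\in\Omega$ is *$\varepsilon$-approximate* if $\Phi(x)\le(1+\varepsilon)v(\mathrm{RP})$. Throughout, $1/\varepsilon$ is a positive integer.

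When $U$ is a single point, (RP) is the classical sum of linear ratios problem (P), which has applications in transportation, production planning and finance (see [5]). The coefficients of such models are prices, yields or demands. These are seldom known exactly, and the same quantity often enters several ratios.

Problem (P) is NP-hard already for $p=2$ [10], but for fixed $p$ it has fully polynomial time approximation schemes (FPTAS) [3, 13]. Huang and Shen [5], extending a method of Xia et al. [16], treat the denominators as outer variables and derive bounds from the Lagrange multipliers of an inner linear program. They close by asking whether comparable global methods exist under uncertainty. For one ratio, robust counterparts were obtained by Salahi and Fallahi [15] and by Gorissen [4]. For several ratios in 0–1 variables, Mehmanchi et al. [11] give mixed-integer linear formulations for variants of budgeted uncertainty. To our knowledge, no approximation scheme was known for (RP), even for $p=2$.

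The methods for (P) localize one vector, such as the vector of denominators, in a small box. In (RP), each decision produces a whole set of such vectors, and this set need not be small. The maximum over $u$ does not commute with the sum, and evaluating $\Phi$ at one point is already as hard as (P).

This paper determines the cost of approximating (RP), up to a small gap described below. For absolute constants $C,c>0$, put

$$
\overline E=\begin{cases}(C\Lambda/\varepsilon)^{(p-1)/2},&\varepsilon\Lambda\le1,\\ (C/\varepsilon)^{p-1}\log_2\Lambda,&\varepsilon\Lambda>1,\end{cases}
\qquad
\underline E=\begin{cases}(c\Lambda/\varepsilon)^{(p-1)/2},&\varepsilon\Lambda\le1,\\ (c/\varepsilon)^{p-1}\log_2(2\varepsilon\Lambda),&\varepsilon\Lambda>1.\end{cases}
\tag{1.2}
$$

There are three results.

1. An $\varepsilon$-approximate solution can be found in time $2^{\overline E}L^{O(1)}$ by solving linear programs (Theorem 4.2). For fixed $p$ this is a polynomial time approximation scheme, with no restriction on the dimension of $U$ or on the range of the denominators.
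2. For $\varepsilon\le10^{-4}$, 3-SAT on $\underline E$ variables reduces to finding such a solution (Theorem 5.3). Unless $\mathrm P=\mathrm{NP}$, there is no FPTAS even for two ratios with denominators in $[1,2]$. Under the Exponential Time Hypothesis (ETH), the exponents $(p-1)/2$ and $p-1$ are optimal, and the dependence on $p$ must be doubly exponential (Corollary 5.4).
3. If $U$ is replaced by a finite set, no factor below $p$ is attainable in polynomial time unless $\mathrm P=\mathrm{NP}$ (Theorem 5.5).

The two quantities in (1.2) agree, apart from the constants, when $\Lambda\le\varepsilon^{-1}$ or $\Lambda\ge\varepsilon^{-2}$. In between they differ by a further factor of at most $\log_2(1/\varepsilon)$.

Our starting point is the Lagrangian of [5], with its multipliers now treated as unknown functions on a $(p-1)$-dimensional simplex. The main step shows that, when $\varepsilon\Lambda\le 1$, these functions can be described on a grid with an average number of bits per node that depends only on $p$.

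Section 2 gives the exact reformulation and Section 3 discretizes it. Section 4 states and analyses the algorithm. Section 5 constructs the hard instances, and Section 6 concludes.

## 2 Equivalent Problem

We work in the outcome space of vectors $y=(f,g)\in\mathbb R^p\times\mathbb R^p$. Put

$$
\psi(y)=\sum_{i=1}^p\frac{f_i}{g_i},\qquad Z=\{(f,g)\mid 1\le g_i\le2^\Lambda,\ f_i\ge g_i,\ i=1,\dots,p\}.
$$

Call $Y\subseteq Z$ *admissible* if it is nonempty, compact and convex, and $\psi\le2p$ on $Y$. For a trial value $v>0$, define

$$
y_v(x,u)=\Big(\frac pv f(x,u)+g(x,u),\ g(x,u)\Big),\qquad Y_v(x)=\{y_v(x,u)\mid u\in U\}.
$$

For $x\in\Omega$, the set $Y_v(x)$ is a compact convex subset of $Z$, and

$$
\max_{y\in Y_v(x)}\psi(y)=p+p\,\Phi(x)/v. \tag{2.1}
$$

So $\Phi(x)\le v$ exactly when $Y_v(x)$ is admissible.

Let $\sigma=1/\Lambda$ and $A=\{a\in\mathbb R^p\mid a\ge0,\ \sum_ia_i=2p\}$. For $a\in\mathbb R^p$ and a positive vector $\mu\in\mathbb R^p$, put

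$$
r_i(a,\mu)=a_i-\sigma\ln\mu_i,\qquad
\ell(a,\mu;y)=\sum_{i=1}^p\mu_i\big(f_i-r_i(a,\mu)g_i\big),\qquad
G(\mu)=\Big(\prod_{i=1}^p\mu_i\Big)^{1/p}.
$$

The function $\ell$ is linear in $y$, increasing in $f$, and convex in $\mu$ for $y\in Z$. The geometric mean $G$ is concave.

With $t_i=1/\mu_i$ and $\lambda_i=\mu_ir_i$, the sum $\ell+\sum_ir_i$ is the Lagrangian $\sum_i(f_i/t_i+\lambda_i(t_i-g_i))$ of [5]; see also [8]. Indexing it by $a=r+\sigma\ln\mu$ is modelled on Minty's parametrization of monotone operators [12].

**Lemma 2.1.** *Let $Y$ be admissible and $\sum_ia_i=2p$. Then there is $\mu^*(a)\in[2^{-\Lambda},2^\Lambda]^p$ with $G(\mu^*(a))=1$ and $\ell(a,\mu^*(a);y)\le0$ for all $y\in Y$.*

*Proof.* For $y=(f,g)\in Y$, let $\mu_i(y)=G(g)/g_i\in[2^{-\Lambda},2^\Lambda]$. Then $G(\mu(y))=1$, so $\sum_ir_i(a,\mu(y))=2p$ and

$$
\ell(a,\mu(y);y)=G(g)\,(\psi(y)-2p)\le0 .
$$

The correspondence $y\mapsto\operatorname{argmax}_{y'\in Y}\ell(a,\mu(y);y')$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $y^*$. The vector $\mu(y^*)$ has the required properties. □

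**Lemma 2.2.** *Let $y\in Z$ satisfy $\psi(y)=2p+p\Delta$ with $0\le\Delta\le0.3$, and put*

$$
\alpha_i=f_i/g_i-\Delta-\sigma\ln\big(g_i/G(g)\big).
$$

*Then $\alpha\in A$. If $\sum_ia_i=2p$, $\|a-\alpha\|_\infty\le h$, $\mu>0$ and $\ell(a,\mu;y)\le0$, then*

$$
\Delta\le\min\{h,\ h^2\Lambda/4\}-\sigma\ln G(\mu).
$$

*Proof.* We have $\sum_i\alpha_i=2p$ and $\alpha_i\ge1-0.3-\ln2>0$, so $\alpha\in A$.

Put $\pi_i=\mu_ig_i/\sum_k\mu_kg_k$ and $\xi_i=\ln(\mu_ig_i/G(g))$. Then

$$
f_i/g_i-r_i(a,\mu)=\Delta+(\alpha_i-a_i)+\sigma\xi_i .
$$

The arithmetic mean of the $\xi_i$ is $\ln G(\mu)$, and $\xi_i-\ln(p\pi_i)$ does not depend on $i$. Dividing $\ell(a,\mu;y)\le0$ by $\sum_k\mu_kg_k$ therefore gives

$$
0\ge\Delta+\sigma\ln G(\mu)+\sum_i\pi_i(\alpha_i-a_i)+\sigma\sum_i\Big(\pi_i-\frac1p\Big)\ln(p\pi_i).
$$

Let $t=\sum_i|\pi_i-1/p|$. Since $\sum_i(\alpha_i-a_i)=0$, the first sum is at least $-h\min\{1,t\}$. The second sum adds the two relative entropies between $\pi$ and the uniform distribution, so it is at least $t^2$ by Pinsker's inequality. Finally,

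$$
h\min\{1,t\}-\sigma t^2\le\min\{h,\ h^2/(4\sigma)\}.\qquad\square
$$

**Theorem 2.3.** *Let $x\in\Omega$ and $v>0$. Then $\Phi(x)\le v$ if and only if there are positive vectors $\mu^a$, $a\in A$, such that*

$$
G(\mu^a)\ge1,\qquad \ell(a,\mu^a;y_v(x,u))\le0\qquad\text{for all }a\in A,\ u\in U. \tag{2.2}
$$

*Proof.* Necessity follows from (2.1) and Lemma 2.1.

Conversely, suppose that (2.2) holds and that $\psi(y)>2p$ for some $y\in Y_v(x)$. Move $f$ towards $g$, if necessary, until $\psi(y)=2p+p\Delta$ with $0<\Delta\le0.3$. The point stays in $Z$, and all inequalities $\ell(a,\mu^a;y)\le0$ persist. Lemma 2.2 with $a=\alpha$ and $h=0$ gives $\Delta\le0$, a contradiction. □

Thus (RP) is equivalent to minimizing $v$ subject to $x\in\Omega$ and (2.2). Once $v$ and the multipliers are fixed, (2.2) is a robust *linear* system in $x$.

## 3 Polyhedral Approximation Technique

We now construct a finite family of multiplier lists that serves all admissible sets.

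Fix $\delta\le1/20$ with $1/\delta$ an integer. Fix also a rational number $\beta$, of bit length $O(\Lambda+\log(1/\delta))$, with

$$
e^{-\delta\Lambda}\le\beta\le e^{-\delta\Lambda/2}. \tag{3.1}
$$

We use one of two mesh sizes.

- **Case I** (any $\Lambda$): $h=\delta$.
- **Case II** (only if $\delta\Lambda\le1$): $h=1/\lceil\sqrt{\Lambda/\delta}\,\rceil$, so that $h^2\Lambda\le\delta$.

Let $A_h=A\cap h\mathbb Z^p$. Any point of $A$ can be rounded coordinatewise, keeping its sum, to a point of $A_h$ within distance $h$ in the maximum norm. Moreover,

$$
|A_h|=\binom{2p/h+p-1}{p-1}\le(14/h)^{p-1}. \tag{3.2}
$$

A *plan* is a list $\Pi=(\mu^a)_{a\in A_h}$ of positive rational vectors with $G(\mu^a)\ge\beta$. For each plan we compute rational numbers $\hat r_i^a\in[r_i(a,\mu^a),\,r_i(a,\mu^a)+\delta]$ and form the polyhedral cone

$$
Q(\Pi)=\Big\{(f,g)\ \Big|\ \sum_i\mu_i^a(f_i-\hat r_i^ag_i)\le0\ \text{ for all }a\in A_h\Big\}.
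$$

Given an admissible set $Y$ and any $a$ with $\sum_ia_i=2p$, define the convex sets

$$
M(a)=\{\mu>0\mid \ell(a,\mu;y)\le0\ \text{ for all }y\in Y\},\qquad K(a)=\{\mu\in M(a)\mid G(\mu)\ge\beta\}.
$$

By Lemma 2.1, $\mu^*(a)\in K(a)$. We say that $\Pi$ *fits* $Y$ if $\mu^a\in K(a)$ for all $a\in A_h$.

**Lemma 3.1.** *If $\Pi$ fits $Y$, then $Y\subseteq Q(\Pi)$. For every plan $\Pi$, we have $\psi\le2p+3p\delta$ on $Q(\Pi)\cap Z$.*

*Proof.* The first claim follows from $\hat r^a_i\ge r_i(a,\mu^a)$.

Suppose that $y\in Q(\Pi)\cap Z$ violates the second claim. By decreasing $f$, we may assume that $\psi(y)=2p+p\Delta$ with $3\delta<\Delta\le0.3$. Choose $a\in A_h$ within distance $h$ of the point $\alpha$ of Lemma 2.2, and put $\nu=e^{-\delta\Lambda}\mu^a$. Then $r_i(a,\nu)=r_i(a,\mu^a)+\delta\ge\hat r_i^a$, so $\ell(a,\nu;y)\le0$. By (3.1), $-\sigma\ln G(\nu)\le2\delta$. In both cases $\min\{h,h^2\Lambda/4\}\le\delta$. Lemma 2.2 now gives $\Delta\le3\delta$, a contradiction. □

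In the next two lemmas, $Y$ is a fixed admissible set. Put $\eta=\delta/(8p)$.

**Lemma 3.2.** *For $a\in A$, the set $K(a)$ is a compact subset of $(0,2^{5p\Lambda}]^p$. It contains the box $\prod_i[\mu_i^\circ,(1+\eta)\mu_i^\circ]$ for some $\mu^\circ\in[4^{-\Lambda},2^\Lambda]^p$.*

*Proof.* Let $\mu\in K(a)$, $y\in Y$ and $\nu=e^{-2p\Lambda}\mu$. Since $f\ge0$ and $a_i\le2p$, the inequality $\ell(a,\mu;y)\le0$ implies $\sum_ig_i\nu_i\ln\nu_i\le0$. From $\nu_i\ln\nu_i\ge\nu_i-1$ we get $\sum_ig_i\nu_i\le p2^\Lambda$. Hence $\mu_i\le p2^\Lambda e^{2p\Lambda}\le2^{5p\Lambda}$. Together with $G(\mu)\ge\beta$, this also bounds each $\mu_i$ away from zero, so $K(a)$ is compact.

Put $\mu^\circ=e^{-\delta\Lambda/2}\mu^*(a)$ and $r^*=r(a,\mu^*(a))$. Then $\mu^\circ\in[4^{-\Lambda},2^\Lambda]^p$ and $|r_i^*|\le3p$. Every $\mu$ in the box satisfies $G(\mu)\ge\beta$ and

$$
r_i(a,\mu)\ge r_i^*+\delta/2-\eta\ge r_i^*+3p\eta .
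$$

As $(1+\eta)\mu_i^\circ/\mu_i\in[1,1+\eta]$, every $y\in Y$ satisfies

$$
\sum_i\mu_if_i\le(1+\eta)\sum_i\mu_i^\circ f_i\le(1+\eta)\sum_i\mu_i^\circ r_i^*g_i\le\sum_i\mu_i(r_i^*+3p\eta)g_i .
$$

Thus $\mu\in K(a)$. □

Lemma 3.2 allows each $\mu^a$ to be guessed separately, at a cost of $O(\log(\Lambda/\delta))$ bits for fixed $p$. To remove this logarithm in Case II, we show that neighbouring sets $K(a)$ control each other's position and shape. Let $d=(1,-1,0,\dots,0)$.

**Lemma 3.3.** *In Case II, if $\sum_ia_i=2p$, then*

$$
\tfrac12\mu^*(a)+\tfrac\beta4\big(K(a-hd)+K(a+hd)\big)\subseteq K(a).
$$

*Proof.* Take $\mu^\pm\in K(a\pm hd)$ and let $\bar\mu$ be their midpoint. Write $\mu_i^\pm=\bar\mu_i(1\pm\theta_i)$ with $|\theta_i|<1$. Using

$$
(1+\theta)\ln(1+\theta)+(1-\theta)\ln(1-\theta)\ge\theta^2,
$$

we obtain

$$
\begin{aligned}
\tfrac12\sum_\pm\mu_i^\pm r_i(a\pm hd,\mu^\pm)
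&\le\bar\mu_i\big(r_i(a,\bar\mu)+h|\theta_i|-\sigma\theta_i^2/2\big)\\
&\le\bar\mu_i\big(r_i(a,\bar\mu)+h^2\Lambda/2\big)\ \le\ \bar\mu_i\,r_i(a,\beta\bar\mu).
\end{aligned}
$$

The last step uses $h^2\Lambda/2\le\delta/2\le-\sigma\ln\beta$. Hence, for $y\in Y$,

$$
\ell(a,\beta\bar\mu;y)\le\tfrac\beta2\sum_\pm\ell(a\pm hd,\mu^\pm;y)\le0 .
$$

So $\beta\bar\mu\in M(a)$, and $G(\beta\bar\mu)\ge\beta^2$ by concavity. The midpoint of $\mu^*(a)$ and $\beta\bar\mu$ therefore lies in $M(a)$, and its geometric mean is at least $(1+\beta^2)/2\ge\beta$. □

The set $K(a)$ may be very thin in unknown directions, so we track its shape along with one of its points. Let $I=[-1,1]^p$. A *frame* of a compact convex set $K\subset\mathbb R^p$ is a pair $(z,B)$, consisting of a vector and an invertible matrix, such that

$$
z+BI\subseteq K\subseteq z+5p^2BI .
$$

**Lemma 3.4.** *Suppose that a compact convex set $K\subseteq RI$ contains a translate of $sI$, where $R,s>0$. Then $K$ has a frame whose entries all lie in $\omega\mathbb Z\cap[-R,R]$, where $\omega=s/(4p^3)$.*

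*Proof.* By John's theorem [7], $K$ contains an ellipsoid whose dilation by the factor $p$ about its centre contains $K$. Hence there are $z_0,B_0$ with

$$
z_0+B_0I\subseteq K\subseteq z_0+p^2B_0I .
$$

Their entries lie in $[-R,R]$. Passing to difference sets gives $sI\subseteq p^2B_0I$, that is, $\|B_0^{-1}\|_\infty\le p^2/s$ in the induced matrix norm.

Round the entries of $z_0$ and $B_0/2$ towards zero to multiples of $\omega$, obtaining $z$ and $B$. Then

$$
\|B_0^{-1}(z-z_0)\|_\infty\le\tfrac14,\qquad\|B_0^{-1}B-\tfrac12\mathrm{Id}\|_\infty\le\tfrac14 .
$$

It follows that $z+BI\subseteq z_0+B_0I$, that $B$ is invertible, and that $\|B^{-1}B_0\|_\infty\le4$. Thus $B^{-1}(K-z)\subseteq4(p^2+\frac14)I\subseteq5p^2I$. □

**Theorem 3.5.** *In each case there is a family $\mathcal F$ of plans, depending only on $p,\delta,\Lambda$, such that every admissible set is fitted by a member of $\mathcal F$. The family has at most $2^E$ members and can be listed in time $2^{O(E)}$, where*

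$$
E=(C_0/\delta)^{p-1}\log_2(\Lambda/\delta)\ \text{ in Case I},\qquad E=(C_0\Lambda/\delta)^{(p-1)/2}\ \text{ in Case II}.
$$

*Here $C_0$ and the implied constant are absolute.*

*Proof.* **Case I.** Let

$$
\mathcal S=\{2^k(1+l\eta)\mid k,l\in\mathbb Z,\ -2\Lambda\le k\le\Lambda,\ 0\le l\le1/\eta\}.
$$

This set has $O(p\Lambda/\delta)$ elements and meets every interval $[t,(1+\eta)t]$ with $4^{-\Lambda}\le t\le2^\Lambda$. By Lemma 3.2, $\mathcal S^p$ meets $K(a)$ for each $a\in A_h$. Let $\mathcal F$ consist of all plans with entries in $\mathcal S$. Then $\log_2|\mathcal F|\le p|A_h|\log_2|\mathcal S|$, and (3.2) gives the bound.

**Case II.** Here $\beta>1/3$ by (3.1). Split $A_h$ into lines parallel to $d$. Each line has exactly one node with $a_1=0$, so the number of lines is

$$
\binom{2p/h+p-2}{p-2}\le h|A_h|.
$$

Fix an admissible set and a line $a^1,\dots,a^J$, where $a^{j+1}=a^j+hd$. Put $K_j=K(a^j)$ for $j\le J+1$. The last of these sets belongs to a point outside $A$, but it is nonempty by Lemma 2.1. We encode frames $(z_j,B_j)$ of $K_1,\dots,K_J$ successively.

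*The first two nodes.* For $j\le\min\{2,J\}$, Lemma 3.2 lets us apply Lemma 3.4 with $R=2^{5p\Lambda}$ and $s=\eta4^{-\Lambda}/2$. So $K_j$ has a frame in a fixed list whose size has logarithm

$$
O\big(p^2(p\Lambda+\log(p/\delta))\big)=O(p^3/h).
$$

Here we used $\Lambda\le\sqrt{\Lambda/\delta}\le1/h$ and $\log(1/\delta)=O(1/h)$.

*The remaining nodes.* Suppose that frames have been chosen up to index $j$, where $2\le j<J$. Define the prediction

$$
\hat z=(2/\beta)z_j-z_{j-1}.
$$

Let $\mu\in K_{j+1}$. By Lemma 3.3, the point $w=\frac12\mu^*(a^j)+\frac\beta4(z_{j-1}+\mu)$ lies in $K_j$. Since $\mu^*(a^j)\in K_j$ as well,

$$
\mu-\hat z=\tfrac4\beta(w-z_j)-\tfrac2\beta(\mu^*(a^j)-z_j)\in90p^2B_jI .
$$

Lemma 3.3 at $a^{j+1}$ shows that $K_{j+1}$ contains a translate of $\frac\beta4K_j$, and hence a translate of $\frac1{12}B_jI$.

Consequently, the set $B_j^{-1}(K_{j+1}-\hat z)$ satisfies the hypothesis of Lemma 3.4 with $R=90p^2$ and $s=1/12$. It has a frame $(z',B')$ in a list of $2^{O(p^3)}$ pairs that depends only on $p$. Then

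$$
z_{j+1}=\hat z+B_jz',\qquad B_{j+1}=B_jB' \tag{3.3}
$$

is a frame of $K_{j+1}$.

*The family.* Neither the two lists nor the recursion (3.3) depends on the admissible set. Run the recursion on all lines, for all choices from the lists, and set $\mu^{a^j}=z_j$. Keep the results that are plans; this is checked exactly through $\mu>0$ and $\prod_i\mu_i\ge\beta^p$. For each admissible set, the choices described above give a plan that fits it. Furthermore,

$$
\log_2|\mathcal F|\le h|A_h|\cdot O(p^3/h)+|A_h|\cdot O(p^3)=O(p^3|A_h|).
$$

The bound follows from (3.2), $1/h\le2\sqrt{\Lambda/\delta}$ and $p^3\le8^{p-1}$.

A line has at most $2p/h+1$ nodes, and each step of (3.3) adds polynomially many bits to a common denominator and to the numerators. So in both cases all numbers have bit length polynomial in $p,\Lambda,1/\delta$. This gives the time bound. □

Coding a function by corrections to an extrapolation goes back to Kolmogorov and Tikhomirov [9]. In the proof above, the corrections are measured in a moving frame, which is coded in the same way.

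## 4 Algorithm and its Theoretical Analysis

### 4.1 Multiplier enumeration algorithm

For a plan $\Pi$ and $v>0$, the conditions $x\in\Omega$ and $Y_v(x)\subseteq Q(\Pi)$ read

$$
(\mathrm{LP}(\Pi,v)):\quad x\in\Omega,\qquad
\sum_{i=1}^p\mu_i^a\Big(\frac pvf_i(x,u)+(1-\hat r_i^a)g_i(x,u)\Big)\le0\quad\text{for all }u\in U,\ a\in A_h .
$$

Write $U=\{u\mid Pu\le q\}$. For each $a$, the left side of the inequality has the form $w_0(x)+w(x)^\top u$, with $w_0$ and $w$ affine. By linear programming duality, as usual in robust optimization [2], it is nonpositive on $U$ exactly when some $\lambda\ge0$ satisfies

$$
P^\top\lambda=w(x),\qquad w_0(x)+q^\top\lambda\le0 .
$$

So $(\mathrm{LP}(\Pi,v))$ is an ordinary linear feasibility problem.

The vertex argument following (1.1) also gives an integer $T$, polynomial in $L$, with $2^{-T}\le v(\mathrm{RP})\le2^T$.

**ME Algorithm:**

**Step 0:** Put $\delta=\varepsilon/20$. Select Case II if $\varepsilon\Lambda\le1$, and Case I otherwise.

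**Step 1:** Generate the family $\mathcal F$ of Theorem 3.5 and the set
$$
V=\{2^k(1+l\delta)\mid k,l\in\mathbb Z,\ -T\le k\le T,\ 0\le l<1/\delta\}.
$$
Let $v$ be the smallest element of $V$.

**Step 2:** Test $(\mathrm{LP}(\Pi,v))$ for each $\Pi\in\mathcal F$. If a solution $\tilde x$ is found, stop and return $(\tilde x,v)$.

**Step 3:** Replace $v$ by the next larger element of $V$ and go to Step 2.

### 4.2 Correctness of ME Algorithm

**Theorem 4.1.** *ME Algorithm terminates, and its output satisfies*

$$
\frac v{1+\delta}\le v(\mathrm{RP})\le\Phi(\tilde x)\le(1+3\delta)v .
$$

*In particular, $\tilde x$ is $\varepsilon$-approximate.*

*Proof.* Let $x^*$ be optimal, and let $v'$ be the smallest element of $V$ with $v'\ge v(\mathrm{RP})$. Then $v'\le(1+\delta)v(\mathrm{RP})$, and $Y_{v'}(x^*)$ is admissible. By Theorem 3.5 and Lemma 3.1, $x^*$ solves $(\mathrm{LP}(\Pi,v'))$ for some $\Pi\in\mathcal F$. Hence the algorithm stops with $v\le v'$.

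At termination, $Y_v(\tilde x)\subseteq Q(\Pi)\cap Z$ for some plan $\Pi$. Lemma 3.1 and (2.1) give $\Phi(\tilde x)\le(1+3\delta)v$. Finally, $(1+\delta)(1+3\delta)\le1+\varepsilon$. □

### 4.3 Computational complexity of ME Algorithm

**Theorem 4.2.** *There is an absolute constant $C$ such that ME Algorithm finds an $\varepsilon$-approximate solution of* (RP) *in $2^{\overline E}L^{O(1)}$ bit operations, with $\overline E$ as in* (1.2). *For fixed $p$, this is at most $L^{O(\varepsilon^{-(p-1)})}$.*

*Proof.* Let $E$ be as in Theorem 3.5. The algorithm solves at most $2^E(2T+1)/\delta$ linear feasibility problems. Each has size polynomial in $L$, $|A_h|$ and $1/\delta$. Both $|A_h|$ and $1/\delta$ are $2^{O(E)}$, so the total time is $2^{O(E)}L^{O(1)}$.

If $\varepsilon\Lambda\le1$, then $E=(20C_0\Lambda/\varepsilon)^{(p-1)/2}$. Otherwise $\Lambda\ge2$ and $1/\delta<20\Lambda$, so $\log_2(\Lambda/\delta)=O(\log_2\Lambda)$. In both cases the constant factors in the exponent can be absorbed into $C$.

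For the last claim, use $\Lambda/\varepsilon\le\varepsilon^{-2}$ in the first case and $\Lambda\le L$ in the second. □

**Remark 4.3.** Polyhedrality is needed only to obtain $\Lambda$ and $T$ and to carry out Step 2. Given these bounds and a solver for the robust linear systems $(\mathrm{LP}(\Pi,v))$, Theorem 4.1 holds for any compact convex $U$ and any compact $\Omega$. This includes ellipsoidal uncertainty and discrete feasible sets.

## 5 Hard Instances

### 5.1 Many incompatible convex sets

We construct many convex subsets of a sublevel set of $\psi$, no two of which can be merged. The first lemma shows that well separated local pieces can be combined freely.

**Lemma 5.1.** *Let $\lambda>0$, $\rho,S\in\mathbb R$ and $v_0=p\rho-S$. Suppose that finitely many points $y^j=(f^j,g^j)$ satisfy $\psi(y^j)\le v_0$ and*

$$
g_i^j=e^{\lambda t_i^j},\qquad f_i^j/g_i^j=\rho-t_i^j+\gamma_i^j,
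$$

*where*

$$
\|\gamma^j\|_\infty\le2,\qquad\Big|\sum_it_i^j-S\Big|\le p,\qquad\|t^j-t^{j'}\|_1\ge22p\quad(j\ne j').
$$

*Then $\psi\le v_0$ on their convex hull.*

*Proof.* Let $\bar y$ be a convex combination of the points, and let $\mathbb E$ denote averaging over $j$ with its weights. Define $\bar t$ by $e^{\lambda\bar t_i}=\mathbb Eg_i^j$, and put $\xi^j=t^j-\bar t$ and $W_i^j=e^{\lambda\xi_i^j}$. Then $\mathbb EW_i^j=1$ and

$$
\psi(\bar y)=\sum_i\mathbb E\big[W_i^j(\rho-\bar t_i-\xi_i^j+\gamma_i^j)\big].
$$

Since $W\ln W\ge W-1$, we have $\mathbb E[W_i^j\xi_i^j]\ge0$. Thus $\psi(\bar y)\le p\rho-\sum_i\bar t_i+2p$. This proves the claim if $\sum_i\bar t_i\ge S+2p$.

Otherwise $\sum_i\xi_i^j\ge-3p$ for all $j$. At most one index satisfies $\|\xi^j\|_1<11p$. Call it $j_0$, choosing $j_0$ arbitrarily if there is none. Writing $\xi^+=\max\{\xi,0\}$, we have

$$
\sum_i(\xi_i^j)^+=\tfrac12\Big(\|\xi^j\|_1+\sum_i\xi_i^j\Big)\ge4p\qquad(j\ne j_0). \tag{5.1}
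$$

Because $\mathbb E(W_i^j-1)=0$,

$$
\psi(\bar y)-\mathbb E\psi(y^j)=\mathbb E\sum_i(W_i^j-1)(\gamma_i^j-\gamma_i^{j_0}-\xi_i^j).
$$

The numbers $W_i^j-1$ and $\xi_i^j$ have the same sign, so the inner sum is nonpositive for $j=j_0$. For $j\ne j_0$, its $i$th term is at most

$$
|W_i^j-1|\,(4-|\xi_i^j|)\le(e^{4\lambda}-1)\big(4-(\xi_i^j)^+\big).
$$

This inequality is immediate in each of the cases $\xi_i^j\ge4$, $|\xi_i^j|<4$ and $\xi_i^j\le-4$. By (5.1), the inner sum is again nonpositive. Hence $\psi(\bar y)\le\mathbb E\psi(y^j)\le v_0$. □

Fix positive integers $H,D$ and a rational number $b\in(1,2]$. At least $H^{p-1}/p$ points of $\{1,\dots,H\}^p$ have the same coordinate sum $S$. The number of integer vectors of $\ell_1$-norm at most $24p$ is at most $2^p\binom{25p}p<136^p$. A greedy choice therefore gives points $q^1,\dots,q^N\in\{1,\dots,H\}^p$ with coordinate sum $S$ and pairwise $\ell_1$-distances at least $24p$, where

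$$
N\ge(H/C_1)^{p-1},\qquad C_1=2\cdot136^2. \tag{5.2}
$$

Let $\chi\in\{0,\pm1\}^p$ have $\lfloor p/2\rfloor$ entries $+1$ and equally many entries $-1$. Put $\rho=H+2$ and $v_0=p\rho-S\le p(H+1)$. For $1\le j\le N$, $1\le k\le D$ and $z\in\{0,1\}$, define $y^{jkz}=(f,g)$ by

$$
g_i=b^{\,2Dq_i^j+(2k-1+z)\chi_i},\qquad f_i/g_i=\rho-q_i^j+(2z-1)\chi_i .
$$

Each of these points has $\psi=v_0$, positive numerators, and denominators in $[1,b^{2D(H+1)}]$.

Let $U$ be the standard simplex with coordinates $u_{jk}$, and let

$$
\Omega_0=\{x\mid1\ge x_{j1}\ge\dots\ge x_{jD}\ge0,\ j=1,\dots,N\}.
$$

The bi-affine data are

$$
(f,g)(x,u)=\sum_{j,k}u_{jk}\big((1-x_{jk})y^{jk0}+x_{jk}y^{jk1}\big). \tag{5.3}
$$

**Lemma 5.2.** *Let $x\in\Omega_0$.*

(a) *If $x$ is a 0–1 vector, then $\Phi(x)=v_0$.*

(b) *If some $x_{jk}$ lies in $[1/6,5/6]$, then $\Phi(x)>\big(1+\frac{b-1}{9(H+1)}\big)v_0$.*

*Proof.* (a) Fix $j$ and consider the points $y^{jkx_{jk}}$, $k=1,\dots,D$. The number $2k-1+x_{jk}$ increases with $k$, while $2x_{jk}-1$ does not. So in each coordinate, the denominators and the ratios are oppositely ordered. By Chebyshev's weighted sum inequality, each ratio of a convex combination $y^j$ of these points is at most the corresponding average of their ratios. Hence $\psi(y^j)\le v_0$.

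Put $\lambda=2D\ln b$. The denominators of $y^j$ have the form $e^{\lambda t_i^j}$ with $\|t^j-q^j\|_\infty\le1$, and its ratios are within $1$ of $\rho-q_i^j$. Thus any such points $y^1,\dots,y^N$ satisfy the hypotheses of Lemma 5.1. Every point (5.3) is a convex combination of such points, so $\Phi(x)\le v_0$. Equality holds at the vertices of $U$.

(b) Put $s=x_{jk}$ and take the vertex of $U$ with $u_{jk}=1$. The $i$th ratio exceeds $\rho-q_i^j$ by

$$
-1+\frac{2sb}{1-s+sb}\quad\text{if }\chi_i=1,\qquad\qquad1-\frac{2s}{(1-s)b+s}\quad\text{if }\chi_i=-1,
$$

and by zero if $\chi_i=0$. The two denominators in this display sum to $1+b$. So one coordinate of each sign contributes in total

$$
\frac{2s(1-s)(b^2-1)}{(1-s+sb)((1-s)b+s)}\ge8s(1-s)\frac{b-1}{b+1}>\frac{b-1}3 .
$$

There are $\lfloor p/2\rfloor\ge p/3$ such pairs, and $v_0\le p(H+1)$. □

### 5.2 Lower bounds on the running time

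**Theorem 5.3.** *There are an absolute constant $c>0$ and an algorithm with the following property. The input consists of $p\ge2$, $\Lambda\ge1$, $\varepsilon\le10^{-4}$, and a 3-CNF formula with distinct clauses and at most $\underline E$ variables, where $\underline E$ is as in* (1.2). *In time $(\Lambda\varepsilon^{-p})^{O(1)}$, the algorithm either proves the formula unsatisfiable, or outputs a number $v_0>0$ and an instance of* (RP) *with $p$ ratios satisfying* (1.1). *In the latter case $U$ is a simplex, and:*

(a) *if the formula is satisfiable, then $v(\mathrm{RP})\le v_0$;*

(b) *rounding any $x\in\Omega$ with $\Phi(x)\le(1+\varepsilon)v_0$ yields a satisfying assignment.*

*Proof.* If $\varepsilon\Lambda\le1$, take

$$
D=1,\qquad b=1+1/\lceil(\varepsilon\Lambda)^{-1/2}\rceil,\qquad H+1=\lfloor\sqrt{\Lambda/\varepsilon}/18\rfloor .
$$

Then $\frac12\sqrt{\varepsilon\Lambda}\le b-1\le\sqrt{\varepsilon\Lambda}$ and $H\ge\sqrt{\Lambda/\varepsilon}/36$. If $\varepsilon\Lambda>1$, take

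$$
D=\lfloor4\varepsilon\Lambda\rfloor,\qquad b=2,\qquad H+1=\lfloor1/(9\varepsilon)\rfloor .
$$

Then $H\ge1/(18\varepsilon)$. In both cases

$$
b^{2D(H+1)}\le2^\Lambda,\qquad\frac{b-1}{9(H+1)}\ge\varepsilon .
$$

Let $m=\lfloor\log_2(D+1)\rfloor$. This equals $1$ in the first case and is at least $\log_2(2\varepsilon\Lambda)$ in the second. By (5.2), $Nm\ge\underline E$ with $c=(36C_1)^{-2}$.

Divide the Boolean variables into $N$ blocks of size at most $m$. A *state* $k\in\{0,\dots,D\}$ of a block assigns values to its variables through the last binary digits of $k$. Every assignment of the block arises in this way. We represent state $k$ of block $j$ by the 0–1 vector $(x_{j1},\dots,x_{jD})$ with exactly $k$ leading ones. Put $x_{j0}=1$ and $x_{j,D+1}=0$.

For each clause, let $J$ be the set of blocks that it meets, so $|J|\le3$. For each tuple of states $(k_j)_{j\in J}$ that falsifies the clause, impose

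$$
\sum_{j\in J}(x_{j,k_j}-x_{j,k_j+1})\le|J|-1. \tag{5.4}
$$

Let $\Omega$ be the subset of $\Omega_0$ defined by these inequalities, and use the data (5.3). As $H\le1/\varepsilon$ and $D\le4\Lambda$, the construction takes the stated time.

A satisfying assignment gives a 0–1 point of $\Omega$. So if linear programming finds $\Omega$ empty, the formula is unsatisfiable. Otherwise (a) follows from Lemma 5.2(a).

Now let $x\in\Omega$ satisfy $\Phi(x)\le(1+\varepsilon)v_0$. By Lemma 5.2(b), no coordinate of $x$ lies in $[1/6,5/6]$. Rounding gives states $k_j$ with $x_{j,k_j}-x_{j,k_j+1}>2/3$. If these states falsified a clause, the left side of (5.4) would exceed $2|J|/3\ge|J|-1$. This proves (b). □

The Exponential Time Hypothesis [6] asserts that, for some $\gamma>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\gamma n})$.

**Corollary 5.4.** *Under ETH, no algorithm finds $\varepsilon$-approximate solutions of* (RP) *within any of the following time bounds:*

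(a) *$2^{o((\Lambda/\varepsilon)^{(p-1)/2})}L^{O(1)}$ on instances with $\Lambda=\lfloor\varepsilon^{-\tau}\rfloor$, for any fixed $p\ge2$ and fixed rational $\tau\in[0,1]$;*

(b) *$F(\varepsilon)L^{o(\varepsilon^{-(p-1)})}$, for any fixed $p\ge2$ and any function $F$;*

(c) *$2^{2^{o(p)}}L^{O(1)}$, for $\Lambda=1$ and a sufficiently small absolute constant $\varepsilon$.*

*Unless $\mathrm P=\mathrm{NP}$, there is no FPTAS even for $p=2$ and $\Lambda=1$.*

*Proof.* Take a formula with $n$ variables and apply Theorem 5.3.

(a) Choose the least integer $1/\varepsilon\ge10^4$ with $\underline E\ge n$. Then $(\Lambda/\varepsilon)^{(p-1)/2}=O(n)$, and both $L$ and $1/\varepsilon$ are polynomial in $n$. The supposed algorithm would decide the formula in time $2^{o(n)}$. For $p=2$ and $\tau=0$, an FPTAS would decide it in polynomial time.

(b) Fix $\varepsilon$, and put $k=(c/\varepsilon)^{p-1}$ and $\Lambda=2^{\lceil n/k\rceil}/\varepsilon$. Then $\underline E\ge n$. Up to factors independent of $n$, the construction time and $L$ are $2^{O(n/k)}$, with an absolute constant in the exponent. The formula would therefore be decided in time $O(2^{\gamma(\varepsilon)n})$, where $\gamma(\varepsilon)\to0$ as $\varepsilon\to0$.

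(c) Fix $\varepsilon\le c/4$ and take $p=\lceil\log_2n\rceil+1$. Then $\underline E\ge2^{p-1}\ge n$ and $L=n^{O(1)}$. The formula would be decided in time $2^{n^{o(1)}}$. □

The size of the family in Theorem 3.5 also has an unconditional lower bound. With the parameters of Theorem 5.3, the $(D+1)^N\ge2^{\underline E}$ integral points $x\in\Omega_0$ give admissible sets $Y_{v_0}(x)$. By the proof of Lemma 5.2(b), a convex set containing two of them contains a point of $Z$ with $\psi>2p+p\varepsilon$. So by Lemma 3.1, at least $2^{\underline E}$ plans are needed when $3\delta\le\varepsilon$.

### 5.3 Finite scenario sets

For a linear objective or a single ratio, replacing $U$ by its convex hull does not change the worst case. For a sum of ratios, it changes the approximability of the problem.

**Theorem 5.5.** *Fix $p\ge2$ and $0<\zeta\le p-1$. If $U$ in* (RP) *is replaced by an explicitly listed finite set, then approximating the minimum within the factor $p-\zeta$ is NP-hard.*

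*Proof.* We use the hardness of Label Cover [1, 14]. An instance is a bipartite graph with a map $\pi_{ww'}:\Sigma\to\Sigma$ on each edge $ww'$. A labeling of the vertices satisfies the edge if $\pi_{ww'}$ sends the label of $w$ to that of $w'$. For an alphabet $\Sigma$ of some constant size $s\ge p$, it is NP-hard to distinguish two cases: some labeling satisfies all edges, or no labeling satisfies a fraction $1/p^2$ of them.

Let $\Omega$ consist of the families of probability vectors $x_w$ on $\Sigma$ such that, for every edge, $x_{w'}$ is the image of $x_w$ under $\pi_{ww'}$. If $\Omega$ is empty, we are in the second case. Otherwise fix a small rational $\theta\in(0,1)$. For each vertex $w$ and each $p$-element set $J\subseteq\Sigma$, introduce a scenario with objective

$$
\sum_{l\in J}\frac{x_w(l)+\theta^2}{x_w(l)+\theta}.
$$

Identifying the scenarios with unit vectors makes the data bi-affine.

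In the first case, the point masses of a satisfying labeling give $\Phi\le1+p\theta$.

In the second case, take any $x\in\Omega$, and call $l$ *heavy* at $w$ if $x_w(l)\ge1/s$. Every vertex has a heavy label, and each $\pi_{ww'}$ sends heavy labels to heavy labels. If every vertex had fewer than $p$ heavy labels, independent uniform choices of heavy labels would satisfy each edge with probability greater than $1/p^2$. This is impossible. So some vertex has $p$ heavy labels, and $\Phi(x)\ge p/(1+s\theta)$.

The quotient of the two bounds tends to $p$ as $\theta\to0$. □

The threshold $p$ is sharp. Minimizing the largest single ratio over all scenarios, by bisection and linear programming, achieves the factor $p+\zeta$ for every $\zeta>0$.

## 6 Conclusion

The worst case of a sum of a fixed number of positive linear ratios can be minimized over a polytope to any fixed relative accuracy in polynomial time, under arbitrary polytopal uncertainty. This answers the question of Huang and Shen [5] in the robust model. Uncertainty does raise the cost: there is no FPTAS unless $\mathrm P=\mathrm{NP}$, and under ETH the dependence on $p$ becomes doubly exponential.

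Two matters remain open. For $\varepsilon^{-1}<\Lambda<\varepsilon^{-2}$, we have not closed the gap between the factors $\log_2\Lambda$ and $\log_2(2\varepsilon\Lambda)$ in (1.2). Also, ME Algorithm is an enumeration with large constants, and we make no claim about its practical speed. A partial plan whose linear system is infeasible rules out all its extensions, so a branch and bound search over plans would be a natural next step.
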